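# Robust Sparsification with Near-Optimal Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sum of nonnegative functions with total sensitivity $T$ and vanilla $\varepsilon$-coresets of size $Q$. For the robust loss that discards the $m$ largest terms, the best known coreset size is $O(Tm/\varepsilon)+Q$. The matching lower bound counts repeated copies of the same function, and we show that far fewer functions have to be stored. When the vanilla coresets come from importance sampling, an efficient algorithm achieves size $O(Tm+Q)$. For arbitrary vanilla coresets of size $Q=q\varepsilon^{-a}$, where $a\ge0$ is a constant and $q\ge T\lceil\log_2(1/\varepsilon)\rceil$, we prove that the worst-case size is
$$\tilde\Theta\Big(Tm+Q+\varepsilon^{-1}\sqrt{Tm\min\{q,Tm\}}\Big).$$
The number of outliers is not relaxed, and the bounds hold whether one removes $m$ functions or a total weight of $m$.

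## 1. Introduction

A few corrupted data points can dominate a loss $\sum_{f\in\mathcal F}f(x)$. A standard remedy, used in least trimmed squares and in clustering with outliers, is to ignore the $m$ largest terms at each $x$. The ignored terms change with $x$, so a coreset for the original (*vanilla*) loss need not preserve the robust one.

In, Li, Woodruff and Wu (2025) gave a general reduction between the two. Their main theorem turns total sensitivity $T$ and vanilla coresets of size $Q$ into a robust coreset of size $O(\frac{Tm}{\varepsilon}\log\frac{Tm}{\varepsilon})+Q$. Woodruff et al. (2026, Section 7.3) later removed the logarithm.

In et al. also prove an $\Omega(Tm/\varepsilon)$ lower bound, but their hard instance contains only $T$ different functions. It forces a coreset to repeat each of them $\Omega(m/\varepsilon)$ times, which costs one counter per function. It also does not apply when outliers are removed by weight, as is customary in clustering. The following question therefore remains.

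**Question 1.1.** *How many functions must a robust coreset store? In particular, is the factor $1/\varepsilon$ in the outlier term necessary?*

We answer the first part up to logarithmic factors. The factor $1/\varepsilon$ can be dropped whenever the vanilla coresets come from importance sampling. In general it is replaced by a term that grows only like $\sqrt m/\varepsilon$, and this term cannot be avoided.

### 1.1. Problem Definition

The input is a family $\mathcal F$ of $n$ nonzero functions $\mathbb R^d\to\mathbb R_{\ge0}$, each of weight one. Members with different indices are regarded as different. For a multiset $P$ of pairs $(f,\omega)$ with $f\in\mathcal F$ and $\omega>0$, let $\mathcal L(P;x)=\sum_{(f,\omega)\in P}\omega f(x)$. In et al. consider two definitions of the robust loss $\mathcal L^{(t)}(P;x)$:

- In the *full removal model*, it is the least loss left after deleting at most $t$ pairs.
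- In the *partial removal model*, it is the least loss left after lowering the weights by a total of at most $t$.

The two agree when all weights are one and $t$ is an integer.

**Coresets** We call $P$ an $(\varepsilon,m)$-coreset of $\mathcal F$ if
$$|\mathcal L^{(t)}(P;x)-\mathcal L^{(t)}(\mathcal F;x)|\le\varepsilon\,\mathcal L^{(t)}(\mathcal F;x)\qquad\text{for all }x\text{ and }t=0,\dots,m.$$
A vanilla $\varepsilon$-coreset is the case $m=0$.

**Size and Length** The *size* of $P$ is its number of distinct pairs, each of which is stored once with its multiplicity. The *length* of $P$ counts pairs with multiplicity. In the partial removal model, copies of a function can be merged, so our size is the usual coreset size.

The lower bound of In et al. concerns length, while the best previous upper bound is $O(Tm/\varepsilon)+Q$ for both measures. We reduce the size and keep the length at its optimal order.

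### 1.2. Related Works

Robust coresets are best understood for clustering. Huang et al. (2023) obtained size $O(m)+\mathrm{poly}(k/\varepsilon)$, Jiang & Lou (2025) gave reductions to vanilla clustering coresets, and Huang et al. (2026a) improved the bounds in several metric spaces. Closest to our results, Huang et al. (2026b) determined the Euclidean size up to logarithms. One of their bounds has overhead $\tilde O(km)$. Their argument depends on the geometry of clusters, and we do not improve their polynomial rates.

Prabhu et al. (2026) study a different problem, in which entries of a finished coreset are corrupted. There, an overhead proportional to $T/\varepsilon$ per fault is necessary for decoders that only discard entries.

## 2. Preliminaries

**Notation** Throughout, $m\ge1$, $T\ge1$ and $\varepsilon\in(0,\frac12)$. The symbol $\lesssim$ hides an absolute constant, and $\tilde O,\tilde\Theta$ hide powers of $\log(Tm/\varepsilon)$. The vector $\xi$ consists of independent uniform signs. We use the convention $0/0=0$ and write
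$$L(x)=\mathcal L^{(m)}(\mathcal F;x).$$

**Sensitivities** For a weighted set $A$, let $\sigma_A(f)=\sup_x\omega_ff(x)/\mathcal L(A;x)$. The family $\mathcal F$ has *total sensitivity* $T$ if $\sum_{f\in A}\sigma_A(f)\le T$ for every weighted subset $A$. Like In et al., we need weighted subsets only to bound the length of the output of Algorithm 2. The algorithms may use any upper estimates of the sensitivities whose sum is at most $T$.

**Samplers** An *$\varepsilon$-sampler of size $Q$* for $A\subseteq\mathcal F$ is a list of probabilities $p_f\in(0,1]$ with $\sum_fp_f\le Q$ and the following property. If, independently, $w_f=1/p_f$ with probability $p_f$ and $w_f=0$ otherwise, then
$$\mathbb E\sup_x\frac{|\sum_{f\in A}(w_f-1)f(x)|}{\mathcal L(A;x)}\le\varepsilon.\tag{1}$$

Sampling with replacement is also covered. Suppose that $Q$ draws from a distribution $\pi$, weighted by $1/(Q\pi_f)$, have expected error $\varepsilon$. A $\mathrm{Poisson}(Q)$ number of draws then has expected error at most $2\varepsilon+Q^{-1/2}$, as one sees by splitting the draws into batches of at most $Q$. Condition on the set of functions drawn. Jensen's inequality shows that $p_f=1-e^{-Q\pi_f}$ is a sampler with the same error bound.

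**Truncation** In the partial removal model, and hence for unit weights in both models,
$$\mathcal L^{(t)}(P;x)=\max_{\tau\ge0}\Big\{\sum_{(f,\omega)\in P}\omega\min\{f(x),\tau\}-t\tau\Big\}.\tag{2}$$
Indeed, removing weight $t$ lowers the truncated sum by at most $t\tau$. Equality holds when $\tau$ is the largest value that survives an optimal removal, or zero if none survives. This duality is classical, and Huang et al. (2026b, Lemma 1.1) use it for clustering.

Call two unit-weight multisets $A,B$ *$\eta$-close* if $|\mathcal L^{(t)}(A;x)-\mathcal L^{(t)}(B;x)|\le\eta L(x)$ for all $x$ and $t=0,\dots,m$. Adding the same unit-weight multiset to both preserves closeness, because the robust loss of a union is a minimum over the ways of dividing $t$ between its parts.

## 3. Our Results and Technical Overview

Our first result removes the factor $1/\varepsilon$ with no logarithmic loss.

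**Theorem 3.1** (Informal statement of Theorem 4.1)**.** *If $\mathcal F$ has total sensitivity $T$ and its subsets have $\varepsilon$-samplers of size $Q$, then an efficient algorithm computes an $(O(\varepsilon),m)$-coreset of size $O(Tm+Q)$.*

The term $Tm$ is necessary already for $\ell_2$ subspace embeddings (Lemma B.2). Our second result makes no assumption on how the vanilla coresets arise.

**Theorem 3.2** (Informal statement of Corollary 4.7)**.** *For families with total sensitivity $T$ and vanilla coresets of size $Q=q\varepsilon^{-a}$ at every accuracy $\varepsilon$, the worst-case size of an $(\varepsilon,m)$-coreset is*
$$\tilde\Theta\Big(Tm+Q+\varepsilon^{-1}\sqrt{Tm\min\{q,Tm\}}\Big).$$
*For $a\ge2$, size $O(Tm)+\tilde O(Q)$ suffices.*

Thus, up to logarithms, the earlier overhead $Tm/\varepsilon$ can be necessary only when $Tm\le q$. The upper bound in Theorem 3.2 is an existence statement, and we do not know an efficient algorithm in that generality.

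### 3.1. Technical Overview

In et al. keep every function that exceeds $\varepsilon L(x)/m$ at some $x$. We keep only the $O(Tm)$ functions that exceed $L(x)/m$ somewhere, and we compress the intermediate set $H$. The outliers in $H$ are not negligible, so by (2) we have to preserve truncated sums at all thresholds simultaneously.

For one threshold, the contraction principle of Ledoux & Talagrand (1991) bounds the sampling error of a truncated sum by that of the plain sum. Using the theorem of Bednorz & Latała (2014), we show that all thresholds together cost only a constant factor more. This proves Theorem 3.1.

An arbitrary vanilla coreset can fail badly on truncated sums. For Theorem 3.2 we use only the existence of such coresets, which bounds the fat-shattering dimension once half of the functions are set aside. We then shrink $H$ repeatedly by the pigeonhole partial coloring method of Beck (1981). The pigeonhole step preserves the plain sum. The part cut off by a relevant threshold involves only $O(m)$ functions, and this sparsity gives the factor $\sqrt m$.

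## 4. Coreset Construction

**Theorem 4.1.** *Suppose that $\mathcal F$ has total sensitivity $T$ and that every subset of $\mathcal F$ has an $\varepsilon$-sampler of size $Q$. With probability at least $0.99$, Algorithm 3 returns a $(C\varepsilon,m)$-coreset in both removal models, where $C$ is an absolute constant. The coreset has size $O(Tm+Q)$ and length $O(Tm/\varepsilon+Q)$.*

*The algorithm computes two samplers. It computes sensitivities on $O(m\log\frac{Tm}{\varepsilon})$ sets of expected size $\frac n{2m}$ and on one weighted set of expected size at most $Q$.*

Algorithm 1 is the sampling test of In et al. with a vote count added. Algorithm 2 is their refinement step.

---

**Algorithm 1** $\mathrm{Heavy}(\gamma)$, for $\gamma\in(0,1]$

1. Set $r=\lceil64m\ln(16000\,Tm/\gamma)\rceil$.
2. Repeat $r$ times: form $B$ by including each $f\in\mathcal F$ independently with probability $\frac1{2m}$, and give a vote to every $f\in B$ with $\sigma_B(f)\ge\gamma/2$.
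3. Return the functions with at least $r/(16m)$ votes.

---

**Algorithm 2** $\mathrm{Refine}(V)$

1. For each $(f,\omega)\in V$, set $n_f=\lceil\frac m\varepsilon\sigma_V(f)\rceil$.
2. Return the pairs $(f,\omega/n_f)$ with multiplicities $n_f$.

---

**Algorithm 3** $\mathrm{Coreset}(\mathcal F,\varepsilon,m)$

1. Set $S=\mathrm{Heavy}(1)$, $H=\mathrm{Heavy}(\varepsilon)\setminus S$ and $R=\mathcal F\setminus(S\cup H)$.
2. Compute an $\varepsilon$-sampler $(p_f)$ for $H$ and set $k_f=\lfloor1/p_f\rfloor$.
3. Independently for each $f\in H$, with probability $1/k_f$, put $(f,1)$ into $P$ with multiplicity $k_f$.
4. Draw a weighted set $V$ from an $\varepsilon$-sampler for $R$.
5. Return $S\cup P\cup\mathrm{Refine}(V)$, with unit weights on $S$.

---

### 4.1. Analysis of Algorithm 3

**Definition 4.2.** *The* robust sensitivity *of $f\in\mathcal F$ is $\alpha(f)=\sup_xf(x)/L(x)\in(0,\infty]$.*

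The counting bound in the next lemma is due to In et al. (2025) up to a logarithm, and to Woodruff et al. (2026) without it.

**Lemma 4.3.** *Let $\gamma\in(0,1]$. At most $16Tm/\gamma$ functions have $\alpha(f)>\gamma/m$. The output of $\mathrm{Heavy}(\gamma)$ has at most $32Tm/\gamma$ members, and it contains all these functions with probability at least $0.999$.*

*Proof.* Suppose that $f(x)>\gamma L(x)/m$, and let $O$ be the set of at most $m$ outliers at $x$. In one round, the following events are independent:

- $f\in B$, which has probability $\frac1{2m}$;
- $B$ misses $O\setminus\{f\}$, which has probability at least $\frac12$;
- $\mathcal L(B\setminus(O\cup\{f\});x)\le L(x)/m$, which has probability at least $\frac12$ by Markov's inequality.

Together they give $\sigma_B(f)\ge\gamma/(1+\gamma)\ge\gamma/2$. So $f$ receives a vote with probability at least $\frac1{8m}$. A round casts at most $2T/\gamma$ votes, which yields both cardinality bounds. By a Chernoff bound, $f$ is missed with probability at most $e^{-r/(64m)}$. A union bound finishes the proof. $\square$

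The next lemma reduces the problem to compressing $H$. Its treatment of $R$ follows In et al.

**Lemma 4.4.** *Let $\mathcal F=S\cup H\cup R$ be a partition with $\alpha\le1/m$ on $H$ and $\alpha\le\varepsilon/m$ on $R$. Then $\mathcal L(H\cup R;x)\le2L(x)$.*

*If $P$ is $\eta$-close to $H$ and $V$ is a vanilla $\eta$-coreset of $R$, then $S\cup P\cup\mathrm{Refine}(V)$ is a $(4\eta+2\varepsilon,m)$-coreset in both models. Moreover, $\mathrm{Refine}(V)$ has size $|V|$ and length at most $|V|+Tm/\varepsilon$.*

*Proof.* Fix $x$ and omit it from the notation. The inliers in $H\cup R$ contribute at most $L$, and the outliers contribute at most $m\cdot L/m$. This proves the first claim. The last claim follows from $\sum_f\sigma_V(f)\le T$.

A pair of $\mathrm{Refine}(V)$ contributes at most $\frac\varepsilon m\mathcal L(V)\le\frac\varepsilon m\cdot2(1+\eta)L$. A unit of weight on a member of $R$ contributes at most $\frac\varepsilon mL$. So in either model, for $t\le m$,
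$$0\le\mathcal L^{(t)}(S\cup P)+\mathcal L(V)-\mathcal L^{(t)}(S\cup P\cup\mathrm{Refine}(V))\le2(1+\eta)\varepsilon L,$$
$$0\le\mathcal L^{(t)}(S\cup H)+\mathcal L(R)-\mathcal L^{(t)}(\mathcal F)\le\varepsilon L.$$
The first terms of the two lines differ by at most $\eta L$, and the second terms by at most $2\eta L$. The total error is therefore at most $(4\eta+2\varepsilon)L$, and $L\le\mathcal L^{(t)}(\mathcal F)$. $\square$

For $Y\subseteq\mathbb R^N$, let
$$\gamma_2(Y)=\inf\sup_{y\in Y}\sum_{k\ge0}2^{k/2}\operatorname{dist}_2(y,Y_k),$$
where the infimum is over subsets $Y_k\subseteq Y$ with $|Y_0|=1$ and $|Y_k|\le2^{2^k}$. We use two published results.

- **Generic chaining** (Talagrand, 2014). If $0\in Y$, then $\mathbb E\sup_{y\in Y}|\langle\xi,y\rangle|\lesssim\gamma_2(Y)$.
- **The Bernoulli theorem** (Bednorz & Latała, 2014, combined with the majorizing measure theorem). Let $Z\subseteq\mathbb R^N$ be bounded with $\mathbb E\sup_{z\in Z}\langle\xi,z\rangle\le b$. Then $Z\subseteq Z_1+Z_2$ for some sets with $\sup_{z\in Z_1}\|z\|_1\lesssim b$ and $\gamma_2(Z_2)\lesssim b$.

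**Lemma 4.5.** *For every bounded $\mathcal V\subseteq\mathbb R_{\ge0}^N$ and every $a\in\mathbb R^N$,*
$$\mathbb E\sup_{v\in\mathcal V,\,\tau\ge0}\Big|\sum_i\xi_ia_i\min\{v_i,\tau\}\Big|\lesssim\mathbb E\sup_{v\in\mathcal V}\Big|\sum_i\xi_ia_iv_i\Big|.$$

*Proof.* By symmetry, assume $a\ge0$. Let $b$ be the expectation on the right, and let $Z=\{(a_iv_i)_i:v\in\mathcal V\}\cup\{0\}$. Define
$$\phi_\tau(z)_i=\min\{\max\{z_i,0\},a_i\tau\}.$$
We must bound the expected supremum of $|\langle\xi,\phi_\tau(z)\rangle|$ over $z\in Z$ and $\tau\ge0$.

Take $Z_1,Z_2$ from the Bernoulli theorem. Since $\|\phi_\tau(z_1+z_2)-\phi_\tau(z_2)\|_1\le\|z_1\|_1\lesssim b$, it suffices to prove $\gamma_2(Y')\lesssim b$ for $Y'=\{\phi_\tau(z):z\in Z_2,\tau\ge0\}$. Note that $0\in Y'$.

As $0\in Z$, the set $Z_2$ has a point of norm $O(b)$. Its diameter is at most $2\gamma_2(Z_2)$, so it lies in a ball of radius $r\lesssim b$ about the origin.

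Fix $z\in Z_2$. For $\tau'\le\tau$ we have $0\le\phi_{\tau'}(z)\le\phi_\tau(z)$ coordinatewise, so
$$\|\phi_\tau(z)-\phi_{\tau'}(z)\|_2^2\le\|\phi_\tau(z)\|_2^2-\|\phi_{\tau'}(z)\|_2^2.$$
Divide the range $[0,r^2]$ of the squared norm into $2^{2^k}$ equal intervals, and choose one point of the curve $\tau\mapsto\phi_\tau(z)$ for each interval that it meets. These points cover the curve within distance $r2^{-2^{k-1}}$.

Let $(Y_k)$ witness $\gamma_2(Z_2)\lesssim b$. Let $Y'_{k+1}$ be the union of these covers over $z\in Y_k$, and let $Y'_0=\{0\}$. Then $|Y'_{k+1}|\le2^{2^{k+1}}$. Because $\phi_\tau$ is $1$-Lipschitz, every $z\in Z_2$ satisfies
$$\operatorname{dist}_2(\phi_\tau(z),Y'_{k+1})\le\operatorname{dist}_2(z,Y_k)+r2^{-2^{k-1}}.$$
Multiplying by $2^{(k+1)/2}$ and summing gives $\gamma_2(Y')\lesssim b+r\lesssim b$. $\square$

*Proof of Theorem 4.1.* By Lemma 4.3, $|S|\le32Tm$ and $|H|\le32Tm/\varepsilon$. With probability at least $0.998$, the partition satisfies the hypothesis of Lemma 4.4. Fix such a partition.

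Let $w_f\in\{0,k_f\}$ be the multiplicity of $f$ in $P$. Suppose we retained each selected function with probability $k_fp_f\le1$ and gave it weight $1/p_f$. This would reproduce the original sampler, and the new weights would have conditional expectation $w$. By Jensen's inequality, $w$ satisfies (1).

Let $w'$ be an independent copy of $w$, and let $v$ range over the vectors $(f(x)/\mathcal L(H;x))_{f\in H}$. The variables $w_f-w'_f$ are independent and symmetric. Applying Lemma 4.5 conditionally on $w,w'$, we obtain
$$\begin{aligned}
\mathbb E\sup_{v,\tau}\Big|\sum_f(w_f-1)\min\{v_f,\tau\}\Big|
&\le\mathbb E\sup_{v,\tau}\Big|\sum_f\xi_f(w_f-w'_f)\min\{v_f,\tau\}\Big|\\
&\lesssim\mathbb E\sup_v\Big|\sum_f(w_f-w'_f)v_f\Big|\le2\varepsilon.
\end{aligned}$$
By (2), Markov's inequality and $\mathcal L(H;x)\le2L(x)$, the multiset $P$ is $O(\varepsilon)$-close to $H$ with probability at least $0.999$.

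The expected size of $P$ is $\sum_f1/k_f\le2Q$, and its expected length is $|H|$. The set $V$ has expected size at most $Q$ and expected error at most $\varepsilon$. With probability at least $0.996$, none of these four quantities exceeds $1000$ times its bound. The total failure probability is below $0.01$, and Lemma 4.4 completes the proof. $\square$

### 4.2. Arbitrary Vanilla Coresets

Let $C_0$ be a sufficiently large absolute constant, and put
$$\lambda=C_0\ln(Tm/\varepsilon),\qquad\varepsilon_0=\varepsilon/\lambda^{12}.$$

**Theorem 4.6.** *Suppose that $\mathcal F$ has total sensitivity $T$ and that, for each $\delta\in[\varepsilon_0,\frac12]$, every subset of $\mathcal F$ has a vanilla $\delta$-coreset of size at most $Q(\delta)$. Let $D=\max\{T,\sup_\delta\delta^2Q(\delta)\}$. Then $\mathcal F$ has a $(6\varepsilon,m)$-coreset in both models, of length $O(Tm/\varepsilon)+Q(\varepsilon)$ and size*
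$$O\Big(Tm+\lambda^4Q(\varepsilon_0)+\frac{\sqrt{TmD}}{\varepsilon_0}\Big).$$

The proof is in Appendix A.

**Corollary 4.7.** *Fix a constant $a\ge0$. Let $T\ge3$, $\varepsilon\le\frac1{16}$ and $q\ge T\lceil\log_2(1/\varepsilon)\rceil$. Consider the families of total sensitivity $T$ whose subsets have vanilla $\delta$-coresets of size at most $q\delta^{-a}$ for all $\delta\le\frac12$. In either model, the worst-case minimum size of an $(\varepsilon,m)$-coreset is*
$$\tilde\Theta\Big(Tm+q\varepsilon^{-a}+\varepsilon^{-1}\sqrt{Tm\min\{q,Tm\}}\Big).$$
*If $a\ge2$, it is at most $O(Tm)+\tilde O(q\varepsilon^{-a})$.*

*Proof.* Apply Theorem 4.6 with $\varepsilon/6$. If $a\ge2$, then $D=\varepsilon_0^2Q(\varepsilon_0)$, so $\sqrt{TmD}/\varepsilon_0\le Tm+Q(\varepsilon_0)$. If $a<2$, then $D\le q$. In this case use the size bound when $q\le Tm$ and the length bound otherwise. The lower bound is Theorem B.1. $\square$

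## 5. Applications

**Subspace Embeddings, Regression and PCA** For $f_i(x)=\langle a_i,x\rangle^2$ on $\mathbb R^d$ we have $T=d$. By the matrix Bernstein inequality in expectation (Tropp, 2015), leverage scores give $\varepsilon$-samplers of size $O(\varepsilon^{-2}d\log2d)$. Theorem 4.1 yields size
$$O(md+\varepsilon^{-2}d\log2d),$$
whose first term is optimal by Lemma B.2. Regression is the same problem in dimension $d+1$. The PCA loss of a row is a sum of such squares over a basis of the discarded subspace, so the same sensitivity bounds and samplers apply.

**Sums of Seminorms** Any family of seminorms on $\mathbb R^d$ has total sensitivity $d$. To see this, take any points $x_f$ and choose linear functionals with $|\varphi_f|\le f$ and $\varphi_f(x_f)=f(x_f)$. Then $f(x_f)/\sum_gg(x_f)$ is at most the $\ell_1$ sensitivity of $\varphi_f$. These sensitivities sum to at most $d$ (see Woodruff & Yasuda, 2023).

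For $d\ge2$, Jambulapati et al. (2023) prove that sums of seminorms have $Q(\delta)=O(\delta^{-2}d\log(d/\delta)\log^{2.5}d)$. Theorem 4.6 therefore gives size $O(md)+\tilde O(d/\varepsilon^2)$. This includes trimmed cut functions of hypergraphs on $d$ vertices.

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

Beck, J. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, 1981.

Bednorz, W. and Latała, R. On the boundedness of Bernoulli processes. *Ann. of Math.*, 2014.

Brakensiek, J. and Guruswami, V. Redundancy is all you need. *STOC*, 2025.

Huang, L., Jiang, S. H.-C., Lou, J., and Wu, X. Near-optimal coresets for robust clustering. *ICLR*, 2023.

Huang, L., Jiang, Z., Li, Y., and Wu, X. Towards tight robust coresets for $k$-medians clustering. *ICALP*, 2026a.

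Huang, P., Li, Y., and Wu, X. Near-tight robust coresets for clustering in Euclidean spaces. arXiv:2611.34063, 2026b.

In, C. W., Li, Y., Woodruff, D. P., and Wu, X. Robust sparsification via sensitivity. *ICML*, 2025.

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. Sparsifying sums of norms. *FOCS*, 2023.

Jiang, S. H.-C. and Lou, J. Coresets for robust clustering via black-box reductions to vanilla case. *ICALP*, 2025.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Li, Y., Wang, R., and Woodruff, D. P. Tight bounds for the subspace sketch problem. *SIAM J. Comput.*, 2021.

Prabhu, M., Schwiegelshohn, C., and Shyam, S. Fault tolerant coresets. arXiv:2611.17574, 2026.

Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

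Woodruff, D. P., Cohen-Addad, V., et al. Accelerating scientific research with Gemini: Case studies and common techniques. arXiv:2602.03837, 2026.

Woodruff, D. P. and Yasuda, T. Sharper bounds for $\ell_p$ sensitivity sampling. *ICML*, 2023.

## A. Proof of Theorem 4.6

Let $S=\{f:\alpha(f)>1/m\}$ and $H=\{f:\varepsilon/m<\alpha(f)\le1/m\}$, and let $R$ be the rest. Take a smallest vanilla $\varepsilon$-coreset $V$ of $R$. Put
$$\rho=\max\{\varepsilon_0,\sqrt{D/(Tm)}\},\qquad n^*=Tm+\lambda^4Q(\varepsilon_0)+\rho Tm/\varepsilon_0.$$
By Lemmas 4.3 and 4.4, it suffices to find a unit-weight multiset of size $O(n^*)$ that is $\varepsilon$-close to $H$. If $\rho>\lambda^{-7}$, then $H$ itself will do. So assume $\rho\le\lambda^{-7}$. Since $\rho^2m\ge D/T\ge1$, we have $m\ge\lambda^{14}$.

The implied constants below do not depend on $C_0$. We choose $C_0$ so that $\lambda$ is large compared with all of them and $\ln(16Tm/\varepsilon_0)\le\lambda/20$. In particular, $|H|\le e^{\lambda/20}$.

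### A.1. Covering Numbers

A set $\mathcal V\subseteq[0,1]^N$ *$\theta$-shatters* a set $J$ of coordinates if there is $h\in\mathbb R^J$ with the following property. For each $s\in\{\pm1\}^J$, some $v\in\mathcal V$ satisfies $s_i(v_i-h_i)\ge\theta$ for all $i\in J$. Let $\operatorname{fat}_\theta(\mathcal V)$ be the largest size of such a $J$. Nets are taken in the $\ell_\infty$ norm and lie in $[0,1]^N$. A *dyadic* number is an integer power of two.

**Fact A.1** (Alon et al., 1997)**.** *For $\theta\in(0,1]$, every $\mathcal V\subseteq[0,1]^N$ has a $\theta$-net $\mathcal N$ with $\ln|\mathcal N|\lesssim(1+\operatorname{fat}_{\theta/4}(\mathcal V))\ln^2(2N/\theta)$.*

**Fact A.2** (Dudley's chaining)**.** *Let $\mathcal E\subseteq[0,1]^N$ consist of $s$-sparse vectors, let $A\ge1$, and let $\theta_0\le1$ be dyadic. Suppose that for each dyadic $\theta\in[\theta_0,1]$, the set $\mathcal E$ has a $2\theta$-net of at most $e^{A/\theta^2}$ vectors, all $s$-sparse. Then*
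$$\mathbb E\sup_{u\in\mathcal E}|\langle\xi,u\rangle|\lesssim\theta_0s+\sqrt{sA}\ln(2/\theta_0).$$

To verify Fact A.2, telescope through the nets. The increments at scale $\theta$ have Euclidean norm $O(\theta\sqrt s)$ and take at most $e^{2A/\theta^2}$ values, so they contribute $O(\sqrt{sA})$. The remainder has $\ell_1$ norm at most $4\theta_0s$.

For $W\subseteq H$, let $K_W$ be the set of vectors in $[0,1]^W$ that are nonnegative combinations of the vectors $(f(x))_{f\in W}$.

**Lemma A.3.** *For every $W\subseteq H$,*
$$\mathbb E\sup_{u\in K_W}|\langle\xi,u\rangle|\lesssim\varepsilon_0|W|+\lambda^2\sqrt{D|W|}.$$

*Proof.* Let $2\varepsilon_0\le\theta\le1$, and suppose that $K_W$ $\theta$-shatters $J$. Let $\omega\in\mathbb R^J$ be the weight vector of a $\frac\theta2$-coreset of $J$ of size at most $Q(\theta/2)$, and put $y=\omega-\mathbf1$. By linearity, $|\langle y,u|_J\rangle|\le\frac\theta2|J|$ for all $u\in K_W$.

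Let $u^+$ and $u^-$ realize the sign pattern of $y$ and its opposite. Then
$$2\theta\big(|J|-Q(\theta/2)\big)\le2\theta\|y\|_1\le\langle y,(u^+-u^-)|_J\rangle\le\theta|J|.$$
Hence $\operatorname{fat}_\theta(K_W)\le2Q(\theta/2)\le8D/\theta^2$. Now apply Facts A.1 and A.2 with $s=|W|$, $A=O(\lambda^2D)$ and $\theta_0\in[8\varepsilon_0,16\varepsilon_0)$. $\square$

For vectors whose average entry is at most $1/T$, the next lemma saves a factor of $T$ in the fat-shattering dimension. The idea of setting coordinates aside to obtain a sharper counting bound appears in code sparsification (Brakensiek & Guruswami, 2025).

**Lemma A.4.** *Let $G\subseteq H$ have $N\ge Tm/\lambda^2$ members, and let $\mathcal V\subseteq K_G$ satisfy $\|v\|_1\le N/T$ for all $v\in\mathcal V$. There is $U\subseteq G$ with $|U|\ge N/2$ such that*
$$\operatorname{fat}_\theta(\mathcal V|_U)\le\lambda^8\rho^2m/\theta^2\qquad\text{for all dyadic }\theta\in[\lambda^6\rho,1].$$

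*Proof.* Fix $\theta$ and let $k=\lceil\lambda^8\rho^2m/\theta^2\rceil$, so that $k\le2m/\lambda^4\le N/T$. Take a maximal collection $J_1,\dots,J_M$ of disjoint $k$-sets that are $\theta$-shattered by $\mathcal V$. We claim that $Mk\lesssim N/\lambda^2$.

The claim implies the lemma. Deleting these sets for each of the at most $\lambda$ values of $\theta$ removes at most $N/2$ coordinates, and by maximality no shattered $k$-set remains.

To prove the claim, assume $M\ge1$. For each $b\in[M]$, let $v^b\in\mathcal V$ realize the pattern $\xi|_{J_b}$, chosen as a function of $\xi|_{J_b}$ alone. The vectors $v^b$ are independent. Moreover, $\mathbb E[\xi_fv^b_f]$ is at least $\theta$ for $f\in J_b$ and is zero otherwise.

Call $f\in\bigcup_bJ_b$ *light* if $\sum_b\mathbb Ev_f^b\le2N/(Tk)$. These sums total at most $MN/T$, so at least $Mk/2$ coordinates are light.

Form $I\subseteq[M]$ by including each index with probability $p=Tk/N\le1$, independently of everything else. Let $W$ be the set of light coordinates in $\bigcup_{b\in I}J_b$. Put $u=\sum_{b\in I}v^b$ and $\mu=\mathbb E|W|$. Then
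$$\mu\ge pMk/2,\qquad\mathbb E\sum_{f\in W}\xi_fu_f\ge\theta\mu.$$

For light $f$, the entry $u_f$ is a sum of independent $[0,1]$-valued variables and has mean at most $2$. So $\mathbb Ee^{u_f}\le e^{2(e-1)}\le32$. It follows that $u|_W/\lambda\in K_W$ except with probability $32Ne^{-\lambda}$. The exceptional event contributes at most $32N^3e^{-\lambda}\le1$ to the expectation above.

The set $W$ is independent of $\xi$, so Lemma A.3 and Jensen's inequality give
$$\theta\mu\lesssim\lambda\varepsilon_0\mu+\lambda^3\sqrt{D\mu}+1.$$
Since $\theta\ge\lambda^6\varepsilon_0$, the first term can be absorbed on the left. Thus $\mu\lesssim\lambda^6D/\theta^2\le Tk/\lambda^2$, and $Mk\le2\mu/p\lesssim N/\lambda^2$. $\square$

### A.2. Partial Coloring

**Lemma A.5.** *Let $G\subseteq H$ have $N\ge\max\{Tm/\lambda^2,\lambda^2Q(\varepsilon_0)\}$ members. Let $w$ be a positive integer such that, for all $x$ and all $f\in G$,*
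$$w\mathcal L(G;x)\le32L(x),\qquad wf(x)\le32TL(x)/N.$$
*Then there is $y\in\{-1,0,1\}^G$ with $\sum_fy_f\le0$ and at least $N/16$ entries equal to $-1$, such that the unit-weight multisets on $G$ with multiplicities $w$ and $w(1+y_f)$ are $O(\varepsilon_0+\lambda^6\rho Tm/N)$-close.*

*Proof.* All members of $H$ vanish where $L(x)=0$, so we ignore such $x$. The vectors
$$v(x)=\Big(\frac{wNf(x)}{32TL(x)}\Big)_{f\in G}$$
satisfy the hypothesis of Lemma A.4. Take $U$ from that lemma, and let $\mathcal V$ be the set of their restrictions to $U$. The vector $y$ will vanish outside $U$, so it suffices to prove closeness on $U$.

Let $\theta_0\in[4\lambda^6\rho,8\lambda^6\rho)$ be dyadic. For each dyadic $\theta\in[\theta_0,1]$, Fact A.1 gives a $\theta$-net $\mathcal N_\theta$ of $\mathcal V$ with $\ln|\mathcal N_\theta|\lesssim\lambda^{10}\rho^2m/\theta^2$.

*Step 1: random signs balance the large values.* Let $\kappa(v)$ be the $4m$-th largest entry of $v$, or zero if $|U|<4m$. For $\tau\in[0,1]$, define
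$$e(v,\tau)_f=\big(v_f-\max\{\tau,\kappa(v)\}\big)_+.$$
This vector is $4m$-sparse. Moving $\tau$ and each entry of $v$ by at most $\theta$ moves each of its entries by at most $2\theta$. Use the nets $\mathcal N_\theta$ together with $1/\theta$ equally spaced thresholds. By Fact A.2 and Markov's inequality, with probability at least $3/4$,
$$\sup_{v\in\mathcal V,\,\tau}|\langle\xi,e(v,\tau)\rangle|\lesssim\lambda^6\rho m.\tag{3}$$

If $|U|\ge4m$, fix for each $\hat v\in\mathcal N_{\theta_0}$ a set $J(\hat v)$ indexing $4m$ largest entries of $\hat v$. We also require
$$\Big|\sum_{f\in J(\hat v)}\xi_f\Big|\le3m\qquad\text{for all }\hat v\in\mathcal N_{\theta_0}.\tag{4}$$
By Hoeffding's inequality, this fails with probability at most $2e^{-9m/8+O(m/\lambda^2)}\le1/4$. So at least half of all $\xi\in\{\pm1\}^U$ satisfy both (3) and (4). Call these *good*.

*Step 2: two good sign vectors have almost the same plain sums.* For each $\xi$, take an $\varepsilon_0$-coreset of $A_\xi=\{f\in U:\xi_f=1\}$ of size at most $Q(\varepsilon_0)$. Its weights satisfy $\omega_ff(x)\le2\mathcal L(U;x)$ for all $x$, so $\omega_f\sigma_U(f)\le2$.

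Round the weights down so that each $\omega_f\sigma_U(f)$ is a multiple of $\varepsilon_0/N$. The rounded coreset approximates $\mathcal L(A_\xi;x)$ within $2\varepsilon_0\mathcal L(U;x)$. The number of possible rounded coresets is at most
$$(3N^2/\varepsilon_0)^{Q(\varepsilon_0)}\le e^{\lambda Q(\varepsilon_0)}\le e^{N/\lambda}.$$

Hence at least $2^{|U|-1}e^{-N/\lambda}$ good vectors share one rounded coreset. A Hamming ball of radius $|U|/4$ has at most $2^{|U|}e^{-|U|/8}$ points, which is fewer. So two of these vectors, $\xi$ and $\xi'$, differ in at least $N/8$ places.

Put $y=(\xi-\xi')/2$, ordering the two so that $\sum_fy_f\le0$. Then at least $N/16$ entries of $y$ equal $-1$. The vector $y$ satisfies (3) and (4), and
$$|\langle y,v\rangle|\le4\varepsilon_0\|v\|_1\le4\varepsilon_0N/T\qquad\text{for all }v\in\mathcal V.\tag{5}$$

*Step 3: the robust losses are close.* Fix $x$ and $t\le m$, and let $v=v(x)|_U$. For $z\in\{0,y\}$, define
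$$\Phi_z(\tau)=\sum_{f\in U}(1+z_f)\min\{v_f,\tau\}-t\tau/w.$$
By (2), the robust loss on $U$ with multiplicities $w(1+z_f)$ equals $\frac{32TL(x)}N\max_{\tau\in[0,1]}\Phi_z(\tau)$.

We claim that restricting the maximum to $\tau\ge\kappa(v)$ loses at most $2\theta_0m$. This is trivial if $|U|<4m$. Otherwise, take $\hat v\in\mathcal N_{\theta_0}$ within distance $\theta_0$ of $v$. Every $f\in J(\hat v)$ has $v_f\ge\kappa(v)-2\theta_0$, and (4) gives $\sum_{f\in J(\hat v)}(1+z_f)\ge m$. So $\Phi_z$ is nondecreasing for $\tau\le\kappa(v)-2\theta_0$. Its slope is at least $-m$ everywhere, which proves the claim.

For $\tau\ge\kappa(v)$ we have
$$\Phi_y(\tau)-\Phi_0(\tau)=\langle y,v\rangle-\langle y,e(v,\tau)\rangle.$$
By (3) and (5), the two maxima differ by $O(\varepsilon_0N/T+\lambda^6\rho m)$. Multiplying by $32TL(x)/N$ proves the lemma. $\square$

*Proof of Theorem 4.6.* Partition $H$ into at most $\lambda$ layers
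$$H_j=\{f\in H:2^{-j-1}/m<\alpha(f)\le2^{-j}/m\},\qquad j\ge0.$$
By Lemma 4.3, $|H_j|\le32Tm2^j$. Start with $P=H$. After $i\le\lambda^3$ steps, the following will hold:

1. All nonzero multiplicities are powers of two.
2. The total multiplicity in each $H_j$ is at most $|H_j|$.
3. $P$ is $(i\varepsilon/\lambda^3)$-close to $H$.

Suppose that the current size $s$ exceeds $n^*$. Grouping the functions of $P$ by layer and multiplicity gives at most $\lambda^2$ groups. So some group $G\subseteq H_j$, of multiplicity $w$, has $N\ge s/\lambda^2\ge n^*/\lambda^2$ members.

By the second invariant, $wN\le32Tm2^j$, so $wf(x)\le32TL(x)/N$ for $f\in G$. By the third invariant and Lemma 4.4, $w\mathcal L(G;x)\le\mathcal L(P;x)\le3L(x)$. Thus Lemma A.5 applies, and we replace the multiplicities on $G$ by $w(1+y_f)$.

This preserves the first two invariants. Since $N\ge\lambda^{10}\rho Tm/\varepsilon$, the added error is $O(\varepsilon/\lambda^4)\le\varepsilon/\lambda^3$, which preserves the third.

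Each step multiplies the size by at most $1-1/(16\lambda^2)$. The process therefore stops within $16\lambda^2\ln|H|+1\le\lambda^3$ steps. At that point $P$ has size at most $n^*$ and is $\varepsilon$-close to $H$. Its length is at most $|H|\le16Tm/\varepsilon$, so Lemma 4.4 gives the theorem. $\square$

## B. Lower Bounds

**Theorem B.1.** *Under the hypotheses of Corollary 4.7, and in either model, some family in the stated class requires $(\varepsilon,m)$-coresets of size*
$$\Omega\Big(Tm+q\varepsilon^{-a}+\frac{\sqrt{Tm\min\{q,Tm\}}}{\varepsilon\log^5(Tm/\varepsilon)}\Big).$$

We treat the three terms separately. Functions on a finite domain are viewed as functions on $\mathbb R^d$ that vanish elsewhere. By Carathéodory's theorem for cones, if a family spans a space of dimension at most $q$, then all its subsets have exact vanilla coresets of size at most $q$.

**Lemma B.2.** *For $\varepsilon\le\frac14$, every $(\varepsilon,m)$-coreset of $\{4^jx_i^2:i\in[d],j\in[m]\}$ has size at least $md/3$.*

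*Proof.* At $x=e_i$ and for $0\le t<m$, the input has $\mathcal L^{(t)}-\mathcal L^{(t+1)}=4^{m-t}$. The corresponding difference for the coreset lies in $[\frac7{12},\frac{17}{12}]\cdot4^{m-t}$, so these differences strictly decrease with $t$.

In either model, the robust loss of the coreset extends to a piecewise linear function of $t$. It has at most one breakpoint for each distinct pair that is nonzero at $e_i$. Each interval $(t,t+2)\subseteq(0,m)$ with integer $t$ must contain a breakpoint. So there are at least $\max\{1,\lfloor m/2\rfloor\}\ge m/3$ such pairs for each $i$. $\square$

The next construction uses Fourier analysis on the Boolean cube, as do the lower bounds of Li et al. (2021) and Huang et al. (2026b).

**Lemma B.3.** *Let $T\ge3$, $\varepsilon\le\frac1{16}$, $\mu=\lceil\log_2(1/\varepsilon)\rceil$ and $q\ge T\mu$. In either model, some family of total sensitivity $T$, spanning a space of dimension at most $q$, requires size*
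$$\Omega\Big(\frac{\sqrt{Tm\min\{q,Tm\}}}{\varepsilon\log^5(Tm/\varepsilon)}\Big).$$

*Proof.* For a small absolute constant $c_0\in(0,1)$, put
$$r=\min\{m,\lfloor q/(T\mu)\rfloor\},\qquad\ell=\lfloor\log_2(m/r)\rfloor,\qquad h=\frac{c_02^{-\ell/2}}{\varepsilon\mu^3}.$$
Since $r\ge\min\{m,q/T\}/(2\mu)$, it suffices to prove a bound of order $T\sqrt{rm}/(\varepsilon\mu^3\log(Tm/\varepsilon))$. If $h<1$, this is $O(Tm)$, and Lemma B.2 with $d=\lfloor T\rfloor$ applies. Otherwise let $k=\lfloor\log_2h\rfloor$, and note that $k+\ell/2\le\mu$.

*The functions.* Let $\Lambda=2(\ell+2)(k+1)=O(\mu^2)$. A query consists of $c\in\{0,1\}^k$, vectors $x_1,\dots,x_r\in\{0,1\}^\ell$ and bits $s_1,\dots,s_r$. For $b\in\{0,1\}^k$, $j\in[r]$ and $u\in\{0,1\}^\ell$, define
$$f_{b,j,u}=\Lambda-(\ell+2)\|b-c\|_1+\langle u,x_j\rangle+s_j.$$
All values lie in $[\Lambda/2,3\Lambda/2]$, so these functions have total sensitivity $3$. They are affine in the bits of the query, so their span has dimension at most $1+k+r(\ell+1)\le3r\mu$.

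Let $\mathcal U$ consist of $\lfloor T/3\rfloor$ copies of this family on disjoint query sets. Every $Z\subseteq\mathcal U$ has total sensitivity $T$ and spans a space of dimension at most $q$. The number $N=|\mathcal U|$ satisfies
$$T\sqrt{rm}/(\varepsilon\mu^3)\lesssim N\le Tm/\varepsilon.$$
The loss of any $Z$ at any query is at most $B=\frac32\Lambda2^kr2^\ell$. Put $\Delta=r2^{\ell/2}/(32(\ell+2))$. Since $\varepsilon B\lesssim c_0r2^{\ell/2}/\mu$, a small enough $c_0$ ensures $\varepsilon B\le\Delta/4$.

*Distant subsets have different losses.* Suppose that $Z$ and $Z'$ differ in at least $N/4$ functions. We show that their robust losses differ by at least $\Delta$ for some query and some $t\le m$.

Let $y=\mathbf1_Z-\mathbf1_{Z'}$. In some copy and for some $b$, the vectors $y_j=(y_{b,j,u})_u$ satisfy $\sum_j\|y_j\|_2^2\ge r2^\ell/4$. Set $c=b$. By Parseval's identity, we can choose each $x_j$ and $s_j$ so that
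$$\sum_{j,u}y_{b,j,u}(-1)^{\langle u,x_j\rangle+s_j}\ge\sum_j\|y_j\|_2\ge r2^{\ell/2}/4=8(\ell+2)\Delta.\tag{6}$$

At this query, the $r2^\ell\le m$ functions of that copy with first index $b$ take values in $\{\Lambda,\dots,\Lambda+\ell+1\}$. All other functions are at most $\Lambda-1$. So for $\tau\ge\Lambda-1$,
$$\sum_{f\in Z}(f-\tau)_+=\max_{0\le t\le m}\{\mathcal L(Z)-\mathcal L^{(t)}(Z)-t\tau\},$$
and likewise for $Z'$.

If all robust losses differed by less than $\Delta$, these sums would differ by less than $2\Delta$. For integers $z$ and $i$,
$$\mathbf1[z=i]=(z-i+1)_+-2(z-i)_++(z-i-1)_+.$$
So the numbers of functions taking each of the $\ell+2$ values would differ by less than $8\Delta$. This contradicts (6).

*Counting coresets.* Suppose that every $Z\subseteq\mathcal U$ has a coreset of size at most $M\le N$. A pair $(f,\omega)$ of multiplicity $\nu$ satisfies $\omega\nu\Lambda/2\le2B$, so $\omega\le\omega\nu\le6N$. Describe the pair by $f$, by $\min\{\nu,m\}$, and by $\omega$ and $\omega\nu$ rounded down to multiples of $\zeta=\varepsilon/(N+m)$. There are $(Tm/\varepsilon)^{O(M)}$ descriptions of coresets.

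Two coresets with the same description have robust losses within
$$\tfrac32\Lambda\zeta(M+m)\le\varepsilon B\le\Delta/4.$$
In the partial removal model this follows from (2). In the full removal model, the plain losses differ by at most $\frac32\Lambda\zeta M$, and the sums of the $t$ largest terms differ by at most $\frac32\Lambda\zeta m$.

Consequently, two inputs whose coresets share a description have robust losses within $3\Delta/4$, so they differ in fewer than $N/4$ functions. Each description therefore serves at most $2^Ne^{-N/8}$ of the $2^N$ inputs. This gives $M\log(Tm/\varepsilon)\gtrsim N$, as required. $\square$

*Proof of Theorem B.1.* Lemma B.2 with $d=\lfloor T\rfloor$ gives the first term, and Lemma B.3 gives the third.

For the second term, let $N=\lfloor q(16\varepsilon)^{-a}\rfloor$ and take $f_i(x)=1+4\varepsilon x_i$ on $\{\pm1\}^N$. The total sensitivity is at most $2$. For $\delta\ge16\varepsilon$, a single weighted member of any nonempty subset is a $\delta$-coreset of it. For smaller $\delta$, we have $N\le q\delta^{-a}$. So the family belongs to the class.

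Let $\omega$ be the vector of total weights of an $\varepsilon$-coreset, and put $y=\omega-\mathbf1$. Comparing the two queries $\pm\operatorname{sign}(y)$ gives $8\varepsilon\|y\|_1\le2\varepsilon N$. Hence at least $3N/4$ functions have nonzero weight. $\square$
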